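# Leave-one-out Cross Validation for Discontinuous Error Functions under High-dimensional Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** For regularized estimators in high dimensions, leave-one-out cross validation (LO) is known to estimate the out-of-sample risk with mean squared error $O(1/n)$ when predictions are scored by a smooth error function. This excludes the misclassification rate. We prove the same rate, without logarithmic factors, for every Borel error function of polynomial growth. We keep the usual ridge term, but the loss and the regularizer may both be non-differentiable, the features need not be Gaussian, and the constant does not depend on $p/n$. We require the data distribution to have a score along some subspace, and the bound is weighted by the size of the fit in that subspace. Examples show that neither the score condition nor the weight can be dropped in general. We remove the weight for regression with smooth noise, and for penalized support vector machines and logistic regression in the proportional Gaussian model.

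## 1. Introduction

### 1.1 Main goal

LO is often used to estimate quantities that are discontinuous in the prediction. Examples are the misclassification rate, the probability that a residual falls in a given set, and the entries of a calibration table. The high-dimensional theory of LO, in contrast, obtains its $O(1/n)$ bound by differentiating the error function. Our goal is to show that this rate needs no continuity of the error function, provided that the data distribution has a little smoothness.

### 1.2 Problem statement and related work

Let $\mathcal D=\{d_i\}_{i=1}^n$, $n\ge2$, consist of independent copies of $d=(y,x)\in\mathbb R\times\mathbb R^p$. For a loss $\ell$, a regularizer $r$ and a convex set $\Theta$, define
$$
\hat\beta=\operatorname*{argmin}_{\beta\in\Theta}\ \sum_{j=1}^n\ell(y_j,x_j^\top\beta)+\lambda r(\beta).
$$
Let $\hat\beta_{/i}$ be the same estimator computed without $d_i$. Given an error function $\phi$ and a fresh observation $(y_0,x_0)$, set
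$$
\mathrm{OO}=\mathbb E[\phi(y_0,x_0^\top\hat\beta)\mid\mathcal D],\qquad 
\mathrm{LO}=\frac1n\sum_{i=1}^n\phi(y_i,x_i^\top\hat\beta_{/i}).
$$

Extending Rahnama Rad et al. (2020), Zou et al. (2024, Theorem 2.1) proved $\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le C/n$ when $r$ is a ridge term plus a Lipschitz convex function. We lift three restrictions of their theorem.

1. The error function $\phi$ is convex and continuously differentiable.
2. The loss $\ell$ is continuously differentiable.
3. The features are Gaussian and $n/p$ is fixed.

If $\phi$ stays locally Lipschitz, routine changes to their proof remove Restrictions 2 and 3. Our contribution is to remove Restriction 1 together with them.

The closest later work is Zou et al. (2026). They bound the error of $k$-fold cross validation by $L^2$ stability coefficients, and estimate these coefficients for twice differentiable $\ell$, $r$ and $\phi$. Bellec (2025, 2026) compares LO with its single-fit approximations for non-differentiable penalties and locally Lipschitz $\phi$. Pintelas (2026) and Park and Lee (2026) obtain variance formulas and confidence intervals in linear and logistic models, respectively. Patil et al. (2022) and Steinberger and Leeb (2023) prove consistency for the distribution of the prediction error.

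For the 0–1 loss, the classical bounds involve the probability that deleting one observation changes a predicted label (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). When $p\asymp n$, a deletion typically moves a prediction by order $n^{-1/2}$, so these bounds give a mean squared error of order $n^{-1/2}$. For a general bounded $\phi$, the stability coefficients need not even tend to zero (Remark 2.1). To our knowledge, no earlier result for these estimators is uniform over bounded measurable error functions.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_{L^m}=(\mathbb E\|U\|^m)^{1/m}$. Jacobians are denoted by $D$. Gradients and divergences are taken in $x$.

The class $\mathcal T$ consists of the Borel functions $f(y,x)$ that are $C^1$ in $x$ and for which $|f|+\|\nabla f\|$ is bounded by some polynomial in $|y|+\|x\|$. Positive constants $C,c$ may change from line to line and depend only on the constants in the assumptions.

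### 1.4 Organization of the paper

Section 2 states the assumptions, the main theorem and three corollaries. Section 3 explains the new tools and derives the theorem from six lemmas. Section 4 concludes. The appendices contain the examples and all remaining proofs.

## 2. Main result

### 2.1 Assumptions

Fix constants $K,s\ge1$, $\mu,\alpha>0$ and $(K_m)_{m\ge1}$. Let $N\ge\max(n,p)$ be a scale parameter.

**A1.** The function $R$, equal to $\lambda r$ on $\Theta$ and to $+\infty$ elsewhere, is proper and lower semicontinuous, and $R-\frac\mu2\|\cdot\|^2$ is convex. The minimizer $\beta_\circ$ of $R$ satisfies $\|\beta_\circ\|\le K\sqrt N$.

**A2.** For every $m\ge1$ and every unit vector $u$, we have $\|y\|_{L^m}\le K_m$ and $\|u^\top x\|_{L^m}\le K_m/\sqrt N$.

**A3.** The loss is Borel, convex in $z$, and satisfies $0\le\ell(y,z)\le K(1+|y|+|z|)^s$.

**A4.** The error function is Borel and satisfies $|\phi(y,z)|\le K(1+|y|+|z|)^s$.

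**A5.** There are an orthogonal projection $P$ and a Borel map $S=S(y,x)$ into its range such that
$$
\mathbb E[P\nabla f]=\mathbb E[fS]\quad\text{for all }f\in\mathcal T,\tag{1}
$$
and $\|u^\top S\|_{L^{2+\alpha}}\le K\sqrt N$ for every unit vector $u$.

### 2.2 Discussion of assumptions

The setting of Zou et al. (2024) satisfies A1–A4 with $N=\max(n,p)$ and $\mu=2\lambda\eta$, where $\eta$ is their ridge weight. Their proof takes $0\in\Theta$ and $r(0)=0$, which gives $\beta_\circ=0$. Assumption A3 also admits the hinge, absolute and quantile losses. Assumption A4 admits the indicator of any Borel set.

In A5, $S$ is minus the gradient of the log density along the range of $P$. The moment bound is thus slightly stronger than a bound on the Fisher information in those directions. The data may be discrete in the other directions.

For the Gaussian design of Zou et al. (2024) and an arbitrary response law $q(y\mid x^\top\beta^*)$, A5 holds with $P$ the projection orthogonal to $\beta^*$. For their linear, logistic and Poisson models with $\|\beta^*\|=O(\sqrt p)$, it holds with $P=I$. Appendix B.1 verifies these claims and gives non-Gaussian examples.

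### 2.3 Main theorem

Define the weight
$$
\hat w=\frac{\|P\hat\beta\|^2}{n+\|\beta_\circ\|^2}.
$$
When $P=I$, $\beta_\circ=0$ and $p\asymp n$, it is comparable to the average squared coefficient of the fit.

**Theorem 2.1.** *There is a constant $C$, depending only on $K,s,\mu,\alpha$ and $(K_m)$, such that the following hold.*

*(a) Under A1–A5,*
$$
\mathbb E\big[\hat w\,(\mathrm{LO}-\mathrm{OO})^2\big]\le\frac Cn .
$$

*(b) Under A1–A4, if $|\phi(y,z)-\phi(y,z')|\le K(1+|y|+|z|+|z'|)^s|z-z'|$ for all $y,z,z'$, then $\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le C/n$.*

Part (a) is the main result. Part (b) is a by-product of its proof and contains the theorem of Zou et al. (2024). The next three corollaries remove the weight without any continuity of $\phi$.

**Corollary 2.2 (Regression).** *Assume A1–A4, with $\ell$ and $\phi$ functions of $y-z$. Suppose that $y$ has a conditional density $q(y\mid x)$, positive and locally Lipschitz in $y$, with $\|\partial_y\log q(y\mid x)\|_{L^{2+\alpha}}\le K$. Then $\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le C/n$.*

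Here the features may be discrete, the regression function nonlinear, and the noise heteroscedastic.

**Corollary 2.3 (Non-degenerate fits).** *Assume A1–A5 with $P=I$ and $\beta_\circ=0$. If $\mathbb E\|\hat\beta\|^2\ge c_0n$ for some $c_0>0$, then $\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le C/n$, where $C$ also depends on $c_0$.*

**Corollary 2.4 (Classification).** *Let $n/p=\gamma_0$ and $x\sim\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[c_X/p,C_X/p]$ and $c_X>0$. Let $y\in\{\pm1\}$ follow the logistic model with $\|\beta^*\|\le K\sqrt p$. Take the hinge or logistic loss, $\Theta=\mathbb R^p$, and*
$$
r(\beta)=(1-\eta)r_0(\beta)+\eta\|\beta\|^2,
$$
*where $r_0$ is convex and $0\le r_0(\beta)\le K\|\beta\|_1$. For every $\lambda>0$ and $\eta\in(0,1]$, there is a $C$ independent of $n$ such that*
$$
\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le C/n
$$
*for every $\phi$ satisfying A4, including $\phi(y,z)=\mathbf 1\{yz\le0\}$.*

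The condition on $r_0$ holds for the LASSO, the fused LASSO, the group LASSO with bounded weights, and the nuclear norm.

**Remark 2.1.** Part (a) does not follow from $L^2$ stability of the error. Take a non-singular Gaussian design and $\phi(y,z)=\cos(tz)$. Suppose that $\hat\beta$ and $\hat\beta_{/1}$ are nonzero and $\hat\beta\ne\pm\hat\beta_{/1}$. As $t\to\infty$, the Gaussian characteristic function gives
$$
\operatorname{var}\big(\cos(t\,x_0^\top\hat\beta)-\cos(t\,x_0^\top\hat\beta_{/1})\mid\mathcal D\big)\to1 .
$$
Bounds based on this quantity therefore do not give consistency uniformly in $t$. The constant in Theorem 2.1(a) is independent of $t$.

**Remark 2.2.** Let $\mathrm{LO}_k$ and $\mathrm{OO}_k$ correspond to the indicators of finitely many disjoint Borel sets $E_k\subset\mathbb R^2$. Apply part (a) to $\phi=\sum_k\pm\mathbf 1_{E_k}$ and average over the signs. This gives
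$$
\mathbb E\Big[\hat w\sum_k(\mathrm{LO}_k-\mathrm{OO}_k)^2\Big]\le C/n,
$$
whatever the number and shape of the cells. Up to the weight and the constant, this is the guarantee for a histogram built from $n$ fresh test points.

**Remark 2.3.** The rate $1/n$ is optimal, since LO is an average of independent terms when $\Theta$ is a single point. Appendix B.2 shows that the unweighted error can be as large as $cn^{-1/2}$ under A1–A5. It also shows that, for data without a score, one can have $|\mathrm{LO}-\mathrm{OO}|=1$ with $\|\hat\beta\|^2=n/4$.

## 3. Proofs

In this section and in Appendices A and C.1–C.6, we replace $x$ by $\sqrt N x$, $\beta$ by $\beta/\sqrt N$, and $S$ by $S/\sqrt N$. This preserves LO, OO and (1), and makes $R$ strongly convex with modulus $N\mu$. For deterministic vectors $v$, matrices $M$ with $p$ rows, and $m\ge2$, the assumptions and Minkowski's inequality now give
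$$
\|M^\top x\|_{L^m}\le K_m\|M\|_F,\qquad \|v^\top S\|_{L^{2+\alpha}}\le K\|v\|.\tag{2}
$$
In particular, $\|x\|_{L^m}\le K_m\sqrt N$. In the new coordinates, put $\tau(\beta)=\|P\beta\|$ and $\sigma^2=n/N+\|\beta_\circ\|^2$. Then
$$
\hat w=\tau(\hat\beta)^2/\sigma^2,\qquad \sigma^2\le1+K^2,\qquad 1/N\le\sigma^2/n.\tag{3}
$$

We first treat continuous $\phi$, with constants that depend on $\phi$ only through A4. Continuity is removed at the end of Section 3.2.

### 3.1 Main challenges and novel techniques

There are two obstacles. A small change in the fit can change $\phi$ by a constant. Also, for a non-differentiable loss, the derivative of the fit with respect to a feature vector has no useful uniform bound.

**1. Writing the rough part of $\phi$ as a divergence.** For a vector field $V$ with coordinates in $\mathcal T$ and values in the range of $P$, set $\delta V=S^\top V-\operatorname{div}V$. Apply the $k$th coordinate of (1) to $fV_k$ and sum over $k$. This gives
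$$
\mathbb E[f\,\delta V]=\mathbb E[V^\top\nabla f],\qquad f\in\mathcal T.\tag{4}
$$

With $z=x^\top\beta$, $\tau=\tau(\beta)$ and $u=P\beta/\tau$, define
$$
H=\int_{z-\tau}^{z}\phi(y,t)\,\mathrm dt,\qquad 
G=\int_{z-\tau}^{z}\Big(1-\frac{z-t}{\tau}\Big)\phi(y,t)\,\mathrm dt,
$$
$$
F(d,\beta)=Gu,\qquad g(d,\beta)=H+S^\top F,\qquad \xi(d,\beta)=\delta F.
$$
All of these, including $u$, are set to zero when $\tau=0$. We also put
$$
\Phi(d,\beta)=K(1+|y|+|x^\top\beta|+\|\beta\|)^s,\qquad \zeta(d,\beta)=\Phi\cdot(2+|S^\top u|).
$$

**Lemma 1.** *For deterministic $\beta,\beta'$, the following hold.*

*(a) $\tau(\beta)\phi(y,x^\top\beta)=g(d,\beta)-\xi(d,\beta)$ and $\mathbb E\,\xi(d,\beta)=0$.*

*(b) $|\xi|\le\tau\zeta$ and $\|\zeta(d,\beta)\|_{L^{2+\alpha/2}}\le C(1+\|\beta\|)^s$.*

*(c) On $\{\tau>0\}$, $F$ is $C^1$ in $(x,\beta)$. For every matrix $J$ with $p$ rows, $\|(D_\beta F)J\|_F\le\Phi\cdot(\|J\|_F+2\|J^\top x\|)$.*

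*(d) $g(d,0)=0$, and*
$$
\|g(d,\beta)-g(d,\beta')\|_{L^2}\le C(1+\|\beta\|+\|\beta'\|)^s\|\beta-\beta'\|.\tag{5}
$$

The usual stability argument therefore applies to $g$. The remainder $\xi$ is as rough as $\phi$, but its covariances involve only first derivatives of $F$, by the following identity.

**Lemma 2.** *Let $U,V$ be Borel functions of $(d_1,d_2)$ with values in the range of $P$. Suppose they are $C^1$ in $(x_1,x_2)$, and that they and their first derivatives grow at most polynomially. If $\delta_i$ denotes $\delta$ acting on $d_i$, then*
$$
\mathbb E[\delta_1U\cdot\delta_2V]=\mathbb E\operatorname{tr}\big[(D_{x_2}U\,P)(D_{x_1}V\,P)\big].
$$

For Gaussian data, this is a case of the covariance formula for the divergence operator (Nualart, 2006, Section 1.3), known in statistics as the second-order Stein formula (Bellec and Zhang, 2021). Bellec (2025) uses that formula to compare fitted values with leave-one-out predictions. We use it to avoid differentiating $\phi$.

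**2. An $L^1$ bound on the derivative of the fit.** The trace in Lemma 2 will contain one Jacobian of the fit that depends on $d_1$ and another that depends on $d_2$. By independence, a weighted $L^1$ bound on each will suffice. We obtain this bound from a monotonicity property, without any control of the curvature of $\ell$.

Fix $d_3,\dots,d_n$. Let $h$ be the penalized objective built from these observations, let $b$ be its minimizer, and put $\tau_0=\tau(b)$. Let $\beta(d)$ minimize $h+\ell(y,x^\top\cdot)$, so that $\hat\beta_{/1}=\beta(d_2)$ and $\hat\beta_{/2}=\beta(d_1)$.

In this conditional setting, $a\lesssim a'$ means $a\le C(1+\|b\|)^Ca'$. Define
$$
W(d)=\big(1+y^2+(x^\top b)^2+\|x\|^2/N\big)^{1/2},\qquad 
\rho(d)=\frac{5^sK}{\mu\sqrt N}\,W(d)^{s+1}.
$$
By (2), direct differentiation, and Lemma 7 in Appendix A,
$$
\|W\|_{L^m}\lesssim1\ \text{ for each fixed }m,\qquad \|\nabla W\|\lesssim1,\qquad \|\beta(d)-b\|\le\rho(d).\tag{6}
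$$

Fix a $C^1$ function $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Put $\chi=\chi_0(\rho/\tau_0)$, with $\chi\equiv0$ if $\tau_0=0$. The truncated fit is
$$
\tilde\beta(d)=b+\chi(d)\,(\beta(d)-b).
$$

**Lemma 3.** *Suppose $\tau_0>0$. For $0<\epsilon\le1$, there are maps $\tilde\beta^\epsilon$ with coordinates in $\mathcal T$ and Borel functions $\omega^\epsilon\ge0$ with the following properties. All constants are independent of $\epsilon$.*

*(a) $\|\tilde\beta^\epsilon-b\|\le\tau_0/4$, and $\tilde\beta^\epsilon\to\tilde\beta$ pointwise as $\epsilon\to0$.*

*(b) $\|D_x\tilde\beta^\epsilon P\|_F\lesssim N^{-1/2}\omega^\epsilon$.*

*(c) $\mathbb E\big[\omega^\epsilon\,(W^2+\|M^\top x\|^2)^{s+1}\big]\lesssim1$ for every deterministic $M$ with $\|M\|_F\le1$.*

### 3.2 Proof of Theorem 2.1

The next two lemmas follow the argument of Rahnama Rad et al. (2020) and Zou et al. (2024). The covariance identity in the proof of Lemma 5 goes back to Kumar et al. (2013). Write $\hat\beta_{\mathcal I}$ for the fit on the observations indexed by $\mathcal I$.

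**Lemma 4.** *For $i\notin\mathcal I$ and each $m\ge2$,*
$$
\|\hat\beta_{\mathcal I}\|_{L^m}\le C_m\sigma,\qquad 
\|\hat\beta_{\mathcal I\cup\{i\}}-\hat\beta_{\mathcal I}\|_{L^m}\le C_mN^{-1/2}.
$$

**Lemma 5.** *Let $g$ be any Borel function satisfying (5) with $g(d,0)\in L^2$, and put $\bar g(\beta)=\mathbb E\,g(d,\beta)$. Then*
$$
\mathbb E\Big(\frac1n\sum_i g(d_i,\hat\beta_{/i})-\bar g(\hat\beta)\Big)^2\le \frac{C\,(\sigma^2+\mathbb E\,g(d,0)^2)}{n}.
$$

The central estimate is proved from Lemmas 1–3 in Appendix C.6.

**Lemma 6.** $\big|\mathbb E[\xi(d_1,\hat\beta_{/1})\,\xi(d_2,\hat\beta_{/2})]\big|\le C/N$.

Under the hypothesis of part (b) of the theorem, $\phi(y,x^\top\beta)$ satisfies (5) by the Cauchy–Schwarz inequality and (2). Part (b) then follows from Lemma 5.

For part (a), note first that A2, A4, Lemma 4 and independence give
$$
\|\phi(y_1,x_1^\top\hat\beta_{/1})\|_{L^4}+\|\phi(y_0,x_0^\top\hat\beta)\|_{L^4}\le C.\tag{7}
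$$
By Lemma 1(a), $\tau(\hat\beta)(\mathrm{LO}-\mathrm{OO})=V_1+V_2-V_3$, where
$$
\begin{aligned}
V_1&=\frac1n\sum_i\big(\tau(\hat\beta)-\tau(\hat\beta_{/i})\big)\,\phi(y_i,x_i^\top\hat\beta_{/i}),\\
V_2&=\frac1n\sum_i g(d_i,\hat\beta_{/i})-\bar g(\hat\beta),\\
V_3&=\frac1n\sum_i\xi(d_i,\hat\beta_{/i}).
\end{aligned}
$$
Since $\tau$ is 1-Lipschitz, Lemma 4 and (7) give $\mathbb EV_1^2\le C/N$. Lemmas 1(d) and 5 give $\mathbb EV_2^2\le C\sigma^2/n$. Exchangeability and Lemmas 1(b), 4 and 6 give
$$
\mathbb EV_3^2\le\frac Cn\,\mathbb E\big[\|\hat\beta_{/1}\|^2(1+\|\hat\beta_{/1}\|)^{2s}\big]+\frac CN\le\frac{C\sigma^2}n+\frac CN .
$$
Dividing by $\sigma^2$ and using (3) proves part (a) for continuous $\phi$.

Now let $\phi$ be Borel, and keep $n,p$ fixed. Let $\nu$ be the sum of the laws of $(y_1,x_1^\top\hat\beta_{/1})$ and $(y_0,x_0^\top\hat\beta)$. By (7), there are continuous functions $\phi_k\to\phi$ in $L^4(\nu)$. Clipping them at $\pm K(1+|y|+|z|)^s$ preserves this convergence and enforces A4.

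By the Minkowski and Jensen inequalities, the values of LO and OO for $\phi_k$ converge in $L^4$ to those for $\phi$. Since $\hat w\in L^2$ and $C$ does not depend on $k$, the bound passes to the limit. ∎

## 4. Conclusion

For strongly convex regularizers, the $O(1/n)$ accuracy of LO extends to all Borel error functions of polynomial growth, provided that the fit has a non-negligible component along which the data distribution is smooth. In particular, this gives the rate for the misclassification error of the elastic-net support vector machine in the proportional Gaussian model. We have not removed the ridge term. We also do not know whether the power of $\|P\hat\beta\|$ in the weight is optimal for nearly degenerate fits.

## Appendix A. Technical lemmas

**Lemma 7.** *Every subgradient of $\ell(y,\cdot)$ at $z$ has absolute value at most $K(2+|y|+|z|)^s$. Let $h$ be proper, lower semicontinuous and $N\mu$-strongly convex, with minimizer $b$. If $\beta$ minimizes $h+\ell(y,x^\top\cdot)$, then*
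$$
\|\beta-b\|\le K(2+|y|+|x^\top b|)^s\,\|x\|/(N\mu).
$$

*Proof.* A subgradient $\psi$ satisfies $\pm\psi\le\ell(y,z\pm1)-\ell(y,z)\le\ell(y,z\pm1)$, which proves the first claim. For the second, add the quadratic growth inequalities of the two objectives at their minimizers. For any subgradient $\psi$ at $x^\top b$, this gives
$$
N\mu\|\beta-b\|^2\le\ell(y,x^\top b)-\ell(y,x^\top\beta)\le|\psi|\,\|x\|\,\|\beta-b\|.\qquad∎
$$

**Lemma 8.** *Let $Z,Z_1,\dots,Z_n\in L^4$ be functions of $\mathcal D$, where $Z_i$ does not depend on $d_i$. Then*
$$
\|Z-\mathbb EZ\|_{L^4}^2\le C\sum_i\|Z-Z_i\|_{L^4}^2.
$$

*Proof.* The $i$th Doob martingale difference $\Delta_i$ of $Z$ equals that of $Z-Z_i$. Hence $\|\Delta_i\|_{L^4}\le2\|Z-Z_i\|_{L^4}$. Now apply Burkholder's (1973) inequality $\|\sum_i\Delta_i\|_{L^4}^2\le C\|\sum_i\Delta_i^2\|_{L^2}$ and Minkowski's inequality. ∎

## Appendix B. Discussion of the assumptions

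This appendix uses the original scaling.

### B.1 On Assumption A5

Assume A2. Suppose the data have a density $q(y,x)$ with respect to the product of Lebesgue measure in $Px$ and a $\sigma$-finite measure in $(y,x-Px)$. Suppose also that $q$ is positive and locally Lipschitz in $Px$, and that $S=-P\nabla\log q$ lies in $L^{2+\alpha}$. Then (1) holds.

To see this, take $f\in\mathcal T$ and $u$ in the range of $P$. Both $fq$ and $\partial_u(fq)=(\partial_uf-f\,u^\top S)q$ are integrable. By Fubini's theorem they are integrable on almost every line parallel to $u$, and on each such line the derivative integrates to zero.

**Example B.1 (Gaussian features).** Let $x\sim\mathcal N(0,\Sigma)$ with eigenvalues of order $1/N$, and let $y$ have conditional law $q(\cdot\mid x^\top\beta^*)$. If $P$ projects orthogonally to $\beta^*$, then $S=P\Sigma^{-1}x$, and A5 holds for every response law.

For $P=I$ and a smooth response model, we have instead
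$$
S=\Sigma^{-1}x-\beta^*\,\partial_t\log q(y\mid t)\big|_{t=x^\top\beta^*}.
$$
The last factor is Gaussian in the linear model. Its absolute value is at most $1$ in the logistic model, and at most $1+y$ in the Poisson model with mean $\log(1+e^t)$. So A5 holds in all three models when $\|\beta^*\|=O(\sqrt N)$.

**Example B.2 (Non-Gaussian features).** The same conclusions hold for $x=\Sigma^{1/2}a$, where the coordinates of $a$ are independent and centered, with uniformly bounded moments of each order. It suffices that they have positive, locally Lipschitz densities whose logarithmic derivatives are uniformly bounded in $L^{2+\alpha}$. These derivatives are independent and centered, so the Marcinkiewicz–Zygmund inequality gives the moment bounds in A2 and A5.

**Example B.3 (No model).** Let $(y,x')$ be any pair satisfying A2. Put $x=x'+\epsilon a/\sqrt N$, where $\epsilon>0$ is fixed and $a\sim\mathcal N(0,I)$ is independent of $(y,x')$. Gaussian integration by parts gives A5 with $P=I$ and $S=\epsilon^{-1}\sqrt N\,\mathbb E[a\mid y,x]$.

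### B.2 The weight and the score condition are needed

In both examples, $p=1$, $N=n$, $\ell(y,z)=(y-z)^2/2$, $R(\beta)=\beta^2/2$, and $y$ is a uniform sign. They extend to $p=n$ by adding independent Gaussian features and taking $\Theta$ to be the first coordinate axis.

**Example B.4.** This is a Gaussian version of the majority example (see Nachum et al., 2026). Let $x\sim\mathcal N(0,1/n)$ be independent of $y$, and take $\phi=\mathbf 1\{yz\le0\}$. Then A1–A5 hold with $P=I$, and $\mathrm{OO}=1/2$ almost surely.

The variables $a_i=\sqrt n\,y_ix_i$ are independent standard normals. With $T=\sum_ia_i$, we have $\mathrm{LO}=\frac1n\sum_i\mathbf 1\{a_i(T-a_i)\le0\}$. The event $|T|\le0.1$ has probability of order $n^{-1/2}$. On it, every $i$ with $|a_i|\ge0.1$ counts as an error. By Hoeffding's inequality there are at least $3n/4$ such indices, except with probability $e^{-cn}$. Hence $\mathbb E(\mathrm{LO}-\mathrm{OO})^2\ge cn^{-1/2}$ for large $n$.

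**Example B.5.** Let $x=y/\sqrt n$ and $\phi=\mathbf 1\{yz<1/2\}$. Then A1–A4 hold, and
$$
\hat\beta=\frac{\sqrt n}2,\qquad \hat\beta_{/i}=\sqrt n\,\frac{n-1}{2n-1}.
$$
Thus $\mathrm{OO}=0$ and $\mathrm{LO}=1$.

## Appendix C. Detailed proofs

### C.1 Proof of Lemma 1

Regard $H$ and $G$ as functions of $(y,z,\tau)$. For $\tau>0$ they are $C^1$ in $(z,\tau)$, with
$$
\partial_zH=\phi(y,z)-\phi(y,z-\tau),\qquad \partial_\tau H=\phi(y,z-\tau),
$$
$$
\partial_zG=\phi(y,z)-H/\tau,\qquad \partial_\tau G=\tau^{-2}\int_{z-\tau}^z(z-t)\phi(y,t)\,\mathrm dt .
$$
Since $|\phi(y,t)|\le\Phi$ on $[z-\tau,z]$,
$$
|H|\le\tau\Phi,\quad |G|\le\tfrac12\tau\Phi,\quad |\partial_zH|,|\partial_zG|\le2\Phi,\quad |\partial_\tau H|\le\Phi,\quad |\partial_\tau G|\le\tfrac12\Phi.\tag{8}
$$

(a) The case $\tau=0$ is trivial. Otherwise $u^\top\beta=\tau$, so $\operatorname{div}F=\tau\,\partial_zG=\tau\phi-H$. This is the stated decomposition. Taking $f=1$ in (4) gives $\mathbb E\xi=0$.

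(b) By (8), $|\xi|\le|G||S^\top u|+\tau|\partial_zG|\le\tau\zeta$. The moment bound follows from (2) and Hölder's inequality.

(c) For a direction $v$,
$$
(D_\beta F)v=\frac G\tau(P-uu^\top)v+u\,\big(\partial_\tau G\,u^\top v+\partial_zG\,x^\top v\big).\tag{9}
$$
The claim follows from (8), since $P-uu^\top$ is an orthogonal projection.

(d) Put $v=\beta'-\beta$. On the segment from $\beta$ to $\beta'$, either $\tau$ vanishes identically, in which case $g=0$, or $\tau$ has at most one zero. In the second case $g$ is continuous along the segment by (8). Away from the zero, (8) and (9) bound its derivative in direction $v$ by
$$
\Phi\cdot\Big[(1+|S^\top u|)(\|v\|+2|x^\top v|)+|S^\top(P-uu^\top)v|\Big].
$$
By (2) and Hölder's inequality, this has $L^2$ norm at most $C(1+\|\beta\|+\|\beta'\|)^s\|v\|$ at each point of the segment. Integrating along the segment and using Minkowski's inequality proves (5). ∎

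### C.2 Proof of Lemma 2

Suppose first that $U,V$ also have continuous second derivatives of polynomial growth. The score $S(d_1)$ does not depend on $x_2$, so $\delta_1$ commutes with differentiation in $x_2$. Applying (4) in $d_2$ and then in $d_1$ gives
$$
\mathbb E[\delta_1U\cdot\delta_2V]=\sum_k\mathbb E\big[V_k\,\delta_1(\partial_{x_{2k}}U)\big]=\sum_{k,l}\mathbb E\big[\partial_{x_{2k}}U_l\;\partial_{x_{1l}}V_k\big].
$$
This is the stated trace, because $U=PU$ and $V=PV$.

In general, convolve $U$ and $V$ in $(x_1,x_2)$ with a smooth kernel of shrinking compact support. The smoothed fields and their first derivatives converge pointwise under a common polynomial bound. Any polynomial times $(1+\|S(d_1)\|)(1+\|S(d_2)\|)$ is integrable. Dominated convergence therefore applies to both sides. ∎

### C.3 Proof of Lemma 3

**Step 1: smoothing.** By strong convexity, the map
$$
B(v)=\operatorname*{argmin}_\beta\{h(\beta)-v^\top\beta\}
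$$
is monotone and $(N\mu)^{-1}$-Lipschitz, with $B(0)=b$. Convolve it with a smooth probability density supported in the ball of radius $\epsilon$, and add a constant so that the result $B^\epsilon$ satisfies $B^\epsilon(0)=b$. Then $B^\epsilon\to B$ uniformly. Every Jacobian $A$ of $B^\epsilon$ satisfies
$$
\|A\|\le(N\mu)^{-1},\qquad v^\top Av\ge0\ \text{ for all }v.
$$

Similarly, let $\ell^\epsilon$ be the convolution of $\ell$ in $z$ with a smooth density supported in $[-\epsilon,\epsilon]$. It is convex and converges to $\ell$ locally uniformly in $z$. Writing dots for derivatives in $z$, Lemma 7 gives $|\dot\ell^\epsilon(y,z)|\le K(3+|y|+|z|)^s$. For fixed $\epsilon$, $\ddot\ell^\epsilon$ also has polynomial growth.

The function $t\mapsto t-\dot\ell^\epsilon(y,x^\top B^\epsilon(-tx))$ has derivative $1+\ddot\ell^\epsilon\,x^\top Ax\ge1$. It therefore has a unique zero $\psi=\psi^\epsilon(y,x)$, which is Borel and $C^1$ in $x$. Comparing with the value at $t=0$ gives
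$$
|\psi|\le|\dot\ell^\epsilon(y,x^\top b)|\le K(5W)^s,\qquad\text{so}\qquad |\psi|\,\|x\|/(N\mu)\le\rho.\tag{10}
$$
Define
$$
\beta^\epsilon=B^\epsilon(-\psi x),\qquad \tilde\beta^\epsilon=b+\chi\,(\beta^\epsilon-b).
$$
By (10), $\|\beta^\epsilon-b\|\le\rho$. Hence $\|\tilde\beta^\epsilon-b\|\le\chi\rho\le\tau_0/4$.

For fixed $d$, the numbers $\psi^\epsilon$ are bounded. Let $\psi_*$ be any limit point as $\epsilon\to0$, and put $\beta_*=B(-\psi_*x)$. By the definition of $B$, we have $-\psi_*x\in\partial h(\beta_*)$. Passing to the limit in the subgradient inequality for $\ell^\epsilon$ gives $\psi_*\in\partial\ell(y,x^\top\beta_*)$. Thus $\beta_*$ minimizes $h+\ell(y,x^\top\cdot)$, so $\beta_*=\beta(d)$. This proves (a).

**Step 2: monotonicity.** Let $A=DB^\epsilon(-\psi x)$, and evaluate $\ddot\ell^\epsilon$ at $(y,x^\top\beta^\epsilon)$. Implicit differentiation gives
$$
\nabla\psi=\kappa\,(\beta^\epsilon-\psi A^\top x),\qquad 
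\kappa=\frac{\ddot\ell^\epsilon}{1+\ddot\ell^\epsilon\,x^\top Ax}\ge0,\qquad 
D_x\beta^\epsilon=-\psi A-Ax\,\nabla\psi^\top.
$$
In particular, $\psi$ and the coordinates of $\tilde\beta^\epsilon$ belong to $\mathcal T$.

Put $u_0=Pb/\tau_0$. Wherever $\chi>0$, (10) shows that $\beta^\epsilon-\psi A^\top x$ lies within $2\rho\le\tau_0/2$ of $b$. Its inner product with $u_0$ is then at least $\tau_0/2$, and its image under $P$ has norm at most $3\tau_0/2$. Since $\kappa\ge0$, we obtain everywhere
$$
0\le\chi\,\|P\nabla\psi\|\le3\chi\,\partial_{u_0}\psi.\tag{11}
$$

**Step 3: the Jacobian.** Set $\omega^\epsilon=W^{s+1}(1+\chi\,\partial_{u_0}\psi)$, which is non-negative by (11). The gradient of $\chi$ vanishes unless $\rho\le\tau_0/4$, so (6) gives $\|\nabla\chi\|\le C\|\nabla\rho\|/\rho\lesssim1$. We have
$$
D_x\tilde\beta^\epsilon P=-\chi\psi AP+(\beta^\epsilon-b)(P\nabla\chi)^\top-\chi\,Ax\,(P\nabla\psi)^\top .
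$$
The Frobenius norms of these three terms are at most
$$
\frac{K(5W)^s\sqrt p}{N\mu},\qquad \rho\,\|\nabla\chi\|,\qquad \frac{3W\chi\,\partial_{u_0}\psi}{\mu\sqrt N},
$$
respectively. Since $p\le N$ and $W\ge1$, this proves (b).

**Step 4: the weighted $L^1$ bound.** Let $Q=W^{s+1}(W^2+\|M^\top x\|^2)^{s+1}$. By (2) and (6), $\|\nabla Q\|\lesssim Q$ and $\|Q\|_{L^m}\lesssim1$ for each fixed $m$. Applying (1) to $f=\psi\chi Q$ in the direction $u_0$ gives
$$
\mathbb E[Q\chi\,\partial_{u_0}\psi]=\mathbb E\big[\psi\,\big(\chi Q\,u_0^\top S-\partial_{u_0}(\chi Q)\big)\big]\lesssim1,
$$
where we used (2) and (10). Adding $\mathbb EQ\lesssim1$ proves (c). ∎

### C.4 Proof of Lemma 4

Strong convexity of $R$, optimality of $\hat\beta_{\mathcal I}$ and $\ell\ge0$ give
$$
\frac{N\mu}2\|\hat\beta_{\mathcal I}-\beta_\circ\|^2\le R(\hat\beta_{\mathcal I})-R(\beta_\circ)\le\sum_{j\in\mathcal I}\ell(y_j,x_j^\top\beta_\circ).
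$$
Since $\|\beta_\circ\|\le K$, the right side has $L^m$ norm at most $C_mn$. Therefore
$$
\|\hat\beta_{\mathcal I}\|_{L^m}\le\|\beta_\circ\|+C_m\sqrt{n/N}\le C_m\sigma.
$$
The second bound follows from Lemma 7, Hölder's inequality and (2), because $d_i$ is independent of $\hat\beta_{\mathcal I}$. ∎

### C.5 Proof of Lemma 5

By (5) and Lemma 4, $\|\bar g(\hat\beta_{/i})-\bar g(\hat\beta)\|_{L^2}^2\le C/N$. It remains to bound the average of the terms $g^c(d_i,\hat\beta_{/i})$, where $g^c=g-\bar g$.

Applying (5) with $\beta'=0$, and then Lemma 4, gives
$$
\mathbb E\,g^c(d_1,\hat\beta_{/1})^2\le C\big(\sigma^2+\mathbb E\,g(d,0)^2\big).
$$
Let $b$ be the fit without $d_1$ and $d_2$. Then
$$
\mathbb E\prod_{i=1}^2g^c(d_i,\hat\beta_{/i})=\mathbb E\prod_{i=1}^2\big(g^c(d_i,\hat\beta_{/i})-g^c(d_i,b)\big).
$$
Indeed, every extra term on the right contains a factor $g^c(d_i,b)$. Such a term vanishes on integrating over the other observation $d_{3-i}$.

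By the Cauchy–Schwarz inequality, (5) and Lemma 4, the right side is at most $C/N$ in absolute value. Exchangeability and (3) finish the proof. ∎

### C.6 Proof of Lemma 6

Condition on $d_3,\dots,d_n$. By Lemma 4, it suffices to show that the conditional expectation is $\lesssim1/N$ in absolute value.

**Step 1: truncating the fit.** Put
$$
Z=\xi(d_1,\beta(d_2))\,\xi(d_2,\beta(d_1)),\qquad 
\tilde Z=\xi(d_1,\tilde\beta(d_2))\,\xi(d_2,\tilde\beta(d_1)),
$$
and let $\rho_*=\max(\rho(d_1),\rho(d_2))$. We have $Z=\tilde Z$ unless $\rho_*>\tau_0/8$. In that case, (6) shows that $\tau$ is at most $\tau_0+\rho_*\le9\rho_*$ at each of the four fits. Lemma 1(b) gives
$$
|Z-\tilde Z|\le81\rho_*^2\Big[\zeta(d_1,\beta(d_2))\,\zeta(d_2,\beta(d_1))+\zeta(d_1,\tilde\beta(d_2))\,\zeta(d_2,\tilde\beta(d_1))\Big].
$$
In each factor $\zeta$, the two arguments are independent. By Lemma 1(b) and (6), each factor has $L^{2+\alpha/2}$ norm $\lesssim1$. Also $\|\rho_*^2\|_{L^m}\lesssim1/N$ for each fixed $m$. Hölder's inequality yields
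$$
\mathbb E|Z-\tilde Z|\lesssim1/N.\tag{12}
$$
If $\tau_0=0$, then $\tilde Z=0$ and the proof is complete. Assume from now on that $\tau_0>0$.

**Step 2: integrating by parts twice.** Define
$$
U=F(d_1,\tilde\beta^\epsilon(d_2)),\qquad V=F(d_2,\tilde\beta^\epsilon(d_1)).
$$
Lemma 3(a) gives $\tau(\tilde\beta^\epsilon)\ge3\tau_0/4$ and $\|\tilde\beta^\epsilon\|\le2\|b\|$. By (8), Lemma 1(c) and Lemma 3, the fields $U,V$ satisfy the hypotheses of Lemma 2. Moreover,
$$
\delta_1U=\xi(d_1,\tilde\beta^\epsilon(d_2)),\qquad \delta_2V=\xi(d_2,\tilde\beta^\epsilon(d_1)).
$$

For $i=1,2$, write $J_i=D_x\tilde\beta^\epsilon(d_i)P$ and $\omega_i=\omega^\epsilon(d_i)$. With the convention $0/0=0$, form the $p\times(p+1)$ matrix
$$
M_i=\frac1{\sqrt2}\Big[\ \frac{J_i}{\|J_i\|_F}\ ,\ \frac{\tilde\beta^\epsilon(d_i)}{\|\tilde\beta^\epsilon(d_i)\|}\ \Big].
$$
It depends only on $d_i$ and satisfies $\|M_i\|_F\le1$. For $\{i,j\}=\{1,2\}$, let
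$$
Q_{ij}=\big(W(d_i)^2+\|M_j^\top x_i\|^2\big)^{(s+1)/2}.
$$
The chain rule and Lemmas 1(c) and 3(b) give
$$
\|D_{x_2}U\,P\|_F\le\Phi(d_1,\tilde\beta^\epsilon(d_2))\,\big(\|J_2\|_F+2\|J_2^\top x_1\|\big)\lesssim N^{-1/2}\omega_2\,Q_{12}.
$$
In the same way, $\|D_{x_1}V\,P\|_F\lesssim N^{-1/2}\omega_1Q_{21}$. Now use Lemma 2, the inequality $2Q_{12}Q_{21}\le Q_{12}^2+Q_{21}^2$, and symmetry:
$$
\big|\mathbb E[\delta_1U\cdot\delta_2V]\big|\lesssim\frac1N\,\mathbb E[\omega_1\omega_2Q_{12}Q_{21}]
\le\frac1N\,\mathbb E\Big[\omega_2\,\mathbb E[\omega_1Q_{12}^2\mid d_2]\Big]\lesssim\frac1N.\tag{13}
$$
The last step applies Lemma 3(c) first with $M=M_2$ and then with $M=0$.

**Step 3: letting $\epsilon\to0$.** The function $\xi(d,\cdot)$ is continuous on $\{\tau>0\}$, so $\delta_1U\cdot\delta_2V\to\tilde Z$ pointwise. Uniformly in $\epsilon$,
$$
|\delta_1U\cdot\delta_2V|\lesssim\prod_{i=1}^2(1+|y_i|+\|x_i\|)^s\,(2+\|S(d_i)\|),
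$$
and the right side is integrable. Dominated convergence and (13) give $|\mathbb E\tilde Z|\lesssim1/N$. Together with (12), this proves the lemma. ∎

### C.7 Proof of Corollary 2.2

From here on we return to the original scaling. We treat the response as an extra feature with a fixed coefficient:
$$
y'=0,\qquad x'=(x,\,y/\sqrt N),\qquad \Theta'=\Theta\times\{-\sqrt N\}.
$$
For $\beta'=(\beta,-\sqrt N)$, we have $x'^\top\beta'=x^\top\beta-y$. Since $\ell$ and $\phi$ depend only on $y-z$, the fits, LO and OO are unchanged.

The new problem satisfies A1–A4 with scale $2N$ and adjusted constants. By Appendix B.1, A5 holds with $P$ the projection on the last coordinate, where the score is $-\sqrt N\,\partial_y\log q(y\mid x)$. The weight is
$$
\hat w=\frac{N}{n+\|\beta_\circ\|^2+N}\ge\frac1{2+K^2}.
$$
Theorem 2.1(a) gives the result. ∎

### C.8 Proof of Corollary 2.3

Let $L$ be the full penalized objective, and put $\Gamma=L(0)-L(\hat\beta)$. Let $v_j=\dot\ell(y_j,0)x_j$, where $\dot\ell$ is the right derivative, and let $v=\sum_jv_j$. Strong convexity of $L$, convexity of $\ell$, and $R\ge R(0)$ give
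$$
\frac\mu2\|\hat\beta\|^2\le\Gamma\le\|v\|\,\|\hat\beta\|.\tag{14}
$$
We show that, with high probability, $\Gamma\ge cn$ and $\|v\|^2\le Cn$.

Let $\Gamma_{/i}$ be the analogue of $\Gamma$ without $d_i$. Adding $d_i$ raises the minimum value by an amount in $[0,\ell(y_i,x_i^\top\hat\beta_{/i})]$. Therefore
$$
|\Gamma-\Gamma_{/i}|\le\ell(y_i,0)+\ell(y_i,x_i^\top\hat\beta_{/i}),
$$
which is bounded in $L^4$ by Lemma 4. Lemma 8 gives $\|\Gamma-\mathbb E\Gamma\|_{L^4}\le C\sqrt n$. Since $\mathbb E\Gamma\ge\mu c_0n/2$ by (14), Markov's inequality gives
$$
\mathbb P(\Gamma<\mu c_0n/4)\le C/n^2.
$$

By A2 and Lemma 7, $\|v_j\|_{L^8}\le C$ and $\|u^\top v_j\|_{L^4}\le C/\sqrt N$ for unit vectors $u$. Hence
$$
\mathbb E\|v\|^2\le n\,\mathbb E\|v_1\|^2+n^2\|\mathbb Ev_1\|^2\le Cn.\tag{15}
$$
Lemma 8 with $Z=\|v\|$ and $Z_i=\|v-v_i\|$ then gives $\|v\|_{L^4}\le C\sqrt n$. Since $v_i$ is independent of $v-v_i$, the difference
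$$
\|v\|^2-\|v-v_i\|^2=2v_i^\top(v-v_i)+\|v_i\|^2
$$
has $L^4$ norm at most $C\sqrt{n/N}+C\le C$. Applying Lemma 8 to $Z=\|v\|^2$ gives $\mathbb P(\|v\|^2>C'n)\le C/n^2$ for a suitable $C'$.

By (14), it follows that $\hat w=\|\hat\beta\|^2/n\ge c$ outside an event of probability at most $C/n^2$. Finally, Theorem 2.1(a) and (7) give
$$
\mathbb E(\mathrm{LO}-\mathrm{OO})^2\le c^{-1}\,\mathbb E\big[\hat w(\mathrm{LO}-\mathrm{OO})^2\big]+\|\mathrm{LO}-\mathrm{OO}\|_{L^4}^2\,\mathbb P(\hat w<c)^{1/2}\le\frac Cn.\qquad∎
$$

### C.9 Proof of Corollary 2.4

By Example B.1, A1–A5 hold with $N=\max(n,p)$, $P=I$ and $\beta_\circ=0$. By (7), we may assume that $n$ is large. With $\Gamma$ and $v$ as in Appendix C.8, (14) and (15) give
$$
(\mathbb E\Gamma)^2\le Cn\,\mathbb E\|\hat\beta\|^2.
$$
In view of Corollary 2.3, it suffices to prove $\mathbb E\Gamma\ge cn$.

Both losses satisfy $\ell(y,z)\le\ell(y,0)+\dot\ell(y,0)z+z^2/4$. Here $\dot\ell(y,0)=-y$ for the hinge loss and $\dot\ell(y,0)=-y/2$ for the logistic loss. Write $v^{(k)}$ for the $k$th coordinate of $v$, and define
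$$
\theta_k=\operatorname{sign}(v^{(k)})\,\big(|v^{(k)}|-\lambda K\big)_+.
$$
Then $v^\top\theta-\lambda K\|\theta\|_1=\|\theta\|^2$. If $X$ is the design matrix, it follows that for $t\ge0$,
$$
L(0)-L(-t\theta)\ge t\|\theta\|^2-t^2\big(\|X\|^2/4+\lambda\big)\|\theta\|^2 .
$$
Maximizing over $t$ gives $\Gamma\ge\|\theta\|^2/(\|X\|^2+4\lambda)$.

The standard bound for Gaussian matrices gives $\mathbb E\|X\|^2\le(C_X/p)\big((\sqrt n+\sqrt p)^2+1\big)\le C$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\Gamma\ge c\,(\mathbb E\|\theta\|)^2\ge\frac cp\Big(\sum_{k=1}^p\mathbb E|\theta_k|\Big)^2 .
$$

Each $v^{(k)}$ is a fixed nonzero multiple of $\sum_jy_jx_{jk}$. Since $|y_jx_{jk}|=|x_{jk}|$, each summand has variance at least $(1-2/\pi)\Sigma_{kk}$ and third absolute central moment at most $C\Sigma_{kk}^{3/2}$. In particular, $\operatorname{var}(v^{(k)})\ge c$.

By the Berry–Esseen theorem, the law of $v^{(k)}$ is within $C/\sqrt n$, in Kolmogorov distance, of the normal law with the same mean and variance. Whatever that mean is, we obtain $\mathbb P(|v^{(k)}|>\lambda K+1)\ge c$ for all $k$ and all large $n$. Thus $\mathbb E|\theta_k|\ge c$, and $\mathbb E\Gamma\ge cp=cn/\gamma_0$. ∎
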